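\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\Nd}{N_{\rm det}}
\newcommand{\Nr}{N_{\rm rand}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Tight Bounds for Smooth Nonconvex Zeroth-Order Optimization:\\
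The Price of Determinism at Every Trace and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many exact function values does it take to find an $\eps$-stationary point
of an $L$-smooth function on $\R^d$ whose Hessian is dominated by an unknown
matrix of trace at most $LE$? Write $T=L\Delta/\eps^2$, where $\Delta$ is the
initial gap. Peng, Tang, and Jia answered this question for $ET\le d$, up to a
factor $\sqrt{\log T}$ for deterministic methods. We answer it up to absolute
constants for all $d\ge7$, $1\le E\le d$, and $T\ge1$. The randomized complexity
is $\Theta(ET)$, and the deterministic complexity is
$\Theta(ET+d\min\{T,\sqrt{ET}\})$. In particular, randomness saves only a
constant factor once $ET\ge d^2$. The proof has three new parts: a deterministic
method that learns a preconditioner from its rejected steps, a hard chain that
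loses no logarithm, and a randomized lower bound in which the dimension need not
grow with the accuracy. Taking $E=d$ shows that the classical $O(dT)$ rate of
zeroth-order methods is optimal at every accuracy, which was known for
$d\gtrsim T\log T$. All lower bounds allow gradient projections priced by rank.
\end{abstract}

\section{Introduction}

A zeroth-order method sees its objective only through function values. On an
$L$-smooth function with initial gap $\Delta$, finite differences reach a point
with $\norm{\nabla f}\le\eps$ after $O(dT)$ values, where $T=L\Delta/\eps^2$
\citep{ghadimi,nesterov17}. The factor $d$ would rule out applications such as
language model fine-tuning, and the success of these methods there has been
attributed to a Hessian of small trace \citep{malladi}.

\citet{peng} turned this explanation into a complexity question. They assume
that one unknown matrix of trace at most $LE$ dominates the Hessian on the
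initial sublevel set. For $ET\le d$, they prove that the randomized complexity
is $\Theta(ET)$ and that the deterministic complexity lies between
$\Omega(d\min\{T,\sqrt{ET/\log(e+T)}\})$ and $O(d\min\{T,\sqrt{ET}\})$. They
leave open both the logarithm and the range $ET>d$. That range matters, since
every fixed problem enters it as $\eps\to0$. For $T\ge d$ their deterministic
bound has order $T\sqrt{dE}$, against $ET$ for randomized methods. Does
determinism remain expensive at high accuracy?

\begin{table}[t]
\caption{Earlier bounds and ours, with absolute constants omitted. D and R stand
for deterministic and randomized. Rows marked $*$ assume $d\ge7$.}
\label{tab:related}
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lYl}
\toprule
Bound & Earlier work & This paper\\
\midrule
\multicolumn{3}{l}{\emph{Trace at most $LE$}}\\
D, upper & $\min\{dT,\sqrt{dET(d+T)}\}$ \citep{peng}
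 & $ET+d\min\{T,\sqrt{ET}\}$\\
D, lower$^*$ & $d\min\{T,\sqrt{ET/\log(e+T)}\}$ if $ET\le d$; $dT$ if
 $E\ge T\log(e+T)$ \citep{peng} & $ET+d\min\{T,\sqrt{ET}\}$\\
R, upper & $ET$ \citep{peng} & (already optimal)\\
R, lower$^*$ & $ET$ if $ET\le d$; for values only, if $ET\lesssim d^2/\log(ed)$
 \citep{peng,xia} & $ET$ for all $E,T$\\
\midrule
\multicolumn{3}{l}{\emph{No trace budget}}\\
R, lower$^*$ & $dT$ for values only, if $d\gtrsim T\log T$ \citep{xia};
 $T$ \citep{zhou} & $dT$ for all $T$\\
\bottomrule
\end{tabularx}
\end{table}

Even without a trace budget, the known lower bounds leave a gap at high
accuracy. \citet{xia} prove that $\Omega(dT)$ values are necessary when
$d\gtrsim T\log T$. \citet{zhou} recently proved that $\Omega(T)$
value-and-gradient calls are necessary in every dimension $d\ge7$. The first
result has the factor $d$ but limits the accuracy. The second allows every
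accuracy but has no factor $d$.

We close these gaps. For all $d\ge7$, $1\le E\le d$, and $T\ge1$, we prove
\[
\boxed{\ \Nr=\Theta(ET),\qquad
 \Nd=\Theta\bigl(ET+d\min\{T,\sqrt{ET}\}\bigr).\ }
\]
Thus determinism adds a term of order $d\min\{T,\sqrt{ET}\}$ to the randomized
cost, and this term stops dominating at $ET=d^2$. Table~\ref{tab:related} lists
the earlier bounds.

Why is the price additive? A deterministic method that knew the dominating
matrix could probe its strongly curved directions often and the others rarely.
The matrix is unknown, but it is fixed, so it has to be learned only once. Each
step that fails a decrease test exposes a direction in which the current
estimate is too small, and we show that $O(\sqrt{ET})$ such failures are all
that can occur.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{The randomized cost at every accuracy.}
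We prove $\Nr=\Omega(ET)$ with no upper limit on $T$
(Theorem~\ref{thm:rand}). The bound allows gradient projections priced by rank.
For $E=d$ it gives the randomized $\Omega(dT)$ bound for that oracle, which
\citet{peng} left open (Theorem~\ref{thm:free}).
\item \textbf{A faster deterministic method.}
Algorithm~\ref{alg:scan} uses at most $256ET+50d\sqrt{ET}$ values. This improves
the earlier bound by a factor of order $\sqrt{d/E}$ when $ET\ge d^2$.
\item \textbf{A deterministic lower bound without the logarithm.}
We prove $\Nd=\Omega(d\min\{T,\sqrt{ET}\})$ throughout $ET\le d^2$, which
completes the deterministic characterization (Theorem~\ref{thm:det}).
\end{itemize}

\section{Setting}

\paragraph{Function classes.}
We keep the model of \citet{peng}. Let $\cF^d_{L,\Delta}$ contain the functions
$f:\R^d\to\R$ with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Such a
function belongs to $\cB=\cB^d_{L,\Delta,E}$ if there is a matrix
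$0\preceq H\preceq LI$ with $\tr H\le LE$ and
\[
 \nabla^2f\preceq H\quad\text{almost everywhere on }\{f<f(0)\}.
\]
It belongs to $\cF=\cF^d_{L,\Delta,E}\subseteq\cB$ if this inequality holds
almost everywhere on $\R^d$. Both classes equal $\cF^d_{L,\Delta}$ when $E=d$.
An algorithm succeeds if its output $\widehat x$, queried or not, satisfies
$\norm{\nabla f(\widehat x)}\le\eps$.

\paragraph{Oracles and costs.}
The value oracle returns $f(x)$ at unit cost. The rank-priced oracle takes a
point $x$ and a matrix $V$ and returns $(f(x),V^\top\nabla f(x))$ at cost
$1+\operatorname{rank}V$. An algorithm maps each finite transcript to a call or
an output. It is given $d,L,\Delta,\eps,E$ but not $H$, and it pays only for
calls. We write $\Nd$ for the least worst-case cost of a deterministic algorithm
that always succeeds. A randomized algorithm is measurable in its seed and
transcript and must succeed with probability at least $2/3$ on each function.
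We write $\Nr$ for the least cap on the cost of its runs.

\section{Main Results}\label{sec:results}

Throughout, $1\le E\le d$ and $T\ge1$, and $c,C$ are positive absolute constants
that may change between occurrences. Upper bounds are proved on $\cB$ with
values, and lower bounds on $\cF$ with the rank-priced oracle. Each statement
therefore holds for both classes and both oracles.

\paragraph{1. Randomized complexity.}
\begin{theorem}[Randomized cost]\label{thm:rand}
If $d\ge7$, then $c\,ET\le\Nr\le C\,ET$.
\end{theorem}
The upper bound is due to \citet{peng}. We prove the lower bound for $d\ge200$,
where it also holds for the expected cost. For $7\le d<200$ the factor $E$ is
bounded, and the claim follows from \citet{zhou}.

\paragraph{2. The price of determinism.}
\begin{theorem}[Deterministic cost]\label{thm:det}
If $d\ge7$, or if $ET\le d^2$, then
\[
 c\bigl(ET+d\min\{T,\sqrt{ET}\}\bigr)\le\Nd
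 \le256\,ET+50\,d\min\{T,\sqrt{ET}\}.
\]
\end{theorem}
The upper bound holds in every dimension. At the expense of a constant factor,
it is attained without knowledge of $E$ (Appendix~\ref{app:upper}).

\begin{corollary}[Three regimes]\label{cor:ratio}
If $d\ge7$, then $\Nd/\Nr=\Theta\bigl(1+d/(E+\sqrt{ET})\bigr)$, and
\[
 \Nd=\begin{cases}
 \Theta(dT),&T\le E,\\
 \Theta(d\sqrt{ET}),&E\le T\le d^2/E,\\
 \Theta(ET),&T\ge d^2/E.
 \end{cases}
\]
\end{corollary}

\paragraph{3. Without a trace budget.}
\begin{theorem}[All smooth functions]\label{thm:free}
On $\cF^d_{L,\Delta}$, for every $d\ge7$ and every $T\ge1$,
\[
 c\,dT\le\Nr\le\Nd\le10\,dT.
\]
\end{theorem}
Some condition on $d$ is needed: for $d\le5$, randomized methods use
polynomially fewer than $T$ value-and-gradient calls \citep{ou}.

\section{Proof Mechanisms}

This section describes the ideas. The appendices contain the proofs.

\subsection{Paying for each probe with a decrease}
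Our method stores a preconditioner $P$ and keeps $\tr P^{-1}$ below a budget
$B$ of order $E+d\sqrt{E/T}$. It probes the eigenvectors of $P$ from the largest
estimated curvature to the smallest, and it stops as soon as the predicted
decrease is of order $1/B$ per probe. If this never happens, summation by parts
shows that the gradient is small. Accepted steps therefore cost $O(BT)$ in
total. A rejected step shrinks $P$ in one direction, after which a multiple of
the identity restores the budget. The first change lowers a log-determinant
divergence between $P^{-1}$ and a regularized $H$ by a constant, and the second
cannot raise it.

\subsection{A chain that tolerates large coordinates}
The chain of \citet{peng} stays hidden when each future direction is nearly
orthogonal to every past query. Meeting all these constraints at once costs the
logarithm. Our chain stays hidden under a weaker condition: in every run of
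coordinates that starts at the current stage, at most one in eight is large.
It is built from a smoothed maximum of partial sums. Each past query thus gains
credit from its small coordinates and spends it on large ones. The adversary
keeps the next direction orthogonal to the few queries that are short of
credit, and otherwise chooses it by averaging.

\subsection{Hiding a long channel}
When $T\gg d$, the stages cannot have orthogonal directions. We write
$x=(t,z)$, treat $t$ as time, and let the function descend along a channel
around a random curve $z=c_0(t)$. At time $t$ the channel has depth of order
$t$, so smoothness forces it to be wide. We divide its side into nested walls
separated by broad terraces. On a terrace the function slopes back toward
earlier times and says nothing about the position of the walls inside it.

At the finest scale, the curve moves to a fresh random unit vector after each
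constant amount of time. A nearby call gives only as many linear observations
of that vector as it costs. To pass a stage, an algorithm must either spend
$\Omega(d)$ there or hit a later wall by chance. We charge both possibilities
to the stage and show that one unit of cost creates a total charge of $O(1/d)$.

\section{Related Work}

\paragraph{The price of determinism.}
The closest work is \citet{peng}. Besides their model, we use their capped upper
model, perspective weight, and lemma on adaptive projections, and we follow
their stage argument. That argument builds on resisting oracles
\citep{nemirovski} and the chains of \citet{carmon}. Our changes are the chain
and the rule for selecting directions. In convex optimization, \citet{wu} hide
the tail of a chain exactly by smoothing a maximum of shifted coordinates; we
smooth a maximum of partial sums. The exponential potential in our selection
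rule is a standard device in balancing games \citep{spencer}. For nonsmooth
objectives, a separation between deterministic and randomized methods is due to
\citet{jordan}.

\paragraph{Learning curvature.}
\citet{kunstner} use failed decrease tests to search for a diagonal
preconditioner, and \citet{jiang} update a Hessian approximation by online
learning. Both work with full gradients. Our rank-one update is a space
dilation \citep{shor}, and our potential is the one that \citet{byrd} introduced
for quasi-Newton methods. Probing curved directions more often resembles
importance sampling in coordinate descent \citep{nesterov12}. We add the
stopping rule for the scan and the trace constraint, which together make the
number of values depend on $E$.

\paragraph{Lower bounds at high accuracy.}
\citet{bubeck} used unpredictable paths to prove lower bounds for stationarity,
and summing independent displacements over many time scales goes back to
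\citet{haggstrom}. The layout of our randomized instance, a channel around a
random curve concealed by nested flat regions, appeared earlier in
\citet{zhou}. \citet{ou} use a related recursion to obtain
$\widetilde\Omega(T)$ for $d\ge6$. These two papers count a full gradient as one
call. We give a different explicit function, with constants independent of $d$
and local replies that reduce to linear observations, and a charging argument
that yields a factor $d$ at each stage.

\section{Discussion and Open Problems}

\paragraph{Conclusion.}
Under a fixed curvature matrix, the deterministic and randomized query
complexities are now known up to absolute constants for every trace, every
accuracy, and every $d\ge7$. They have the same order exactly when
$E+\sqrt{ET}=\Omega(d)$.

\paragraph{Limitations and open problems.}
Our lower bound constants are very small, especially in the randomized case,
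so the results identify orders of growth and not practical budgets.
Algorithm~\ref{alg:scan} needs exact values and stores a $d\times d$ matrix. We
do not decide whether Theorem~\ref{thm:rand} holds for $d=6$. We also leave open
the deterministic complexity when the trace is bounded pointwise with no common
matrix, a question raised by \citet{peng}.

\appendix
\section{Main Theorem and Proof Overview}

\begin{theorem}[The three new bounds]\label{thm:main}
Let $1\le E\le d$ and $T\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item With values on $\cB$, $\Nd\le256ET+50d\sqrt{ET}$.
\item With the rank-priced oracle on $\cF$, $\Nd\ge c\,d\min\{T,\sqrt{ET},d\}$.
\item If $d\ge200$, every randomized algorithm for $\cF$ with the rank-priced
oracle has worst-case expected cost at least $c\,ET$.
\end{enumerate}
The hard functions in (b) and (c) are $C^\infty$ and satisfy
$-H\preceq\nabla^2f\preceq H$ everywhere.
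\end{theorem}

\paragraph{Roadmap.}
Appendices~\ref{app:upper}, \ref{app:det}, and~\ref{app:rand} prove (a), (b),
and (c). They are independent, and their notation is local. The two lower bounds
share one fixed $C^\infty$ step function $\eta$, with $\eta=0$ on $(-\infty,0]$,
$\eta=1$ on $[1,\infty)$, and $0<\eta'\le2$ on $(0,1)$.

\subsection{Quoted results and scaling}
We use the following results. The first four are from \citet{peng}.
\begin{enumerate}[label=(Q\arabic*),itemsep=3pt]
\item \emph{Baselines} (their Theorem~A.1). With values on $\cB$, $\Nr\le23ET$
and $\Nd\le10dT$. With the rank-priced oracle on the convex quadratics in $\cF$,
$\Nd\ge d$, and the worst-case expected randomized cost is at least
$\min\{d,ET\}/144$.
\item \emph{Capped model} (their Lemma~B.3). If $f\in\cB$ has matrix $H$ and
$f(x)\le f(0)$, then for every $v$,
\[
 \min\{f(x+v),f(0)\}\le f(x)+\ip{\nabla f(x)}v+\tfrac12v^\top Hv.
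\]
\item \emph{Perspective derivatives} (their Appendix~G). Let $U$ have orthonormal
columns and let $G$ be $C^2$. Put $w=\sqrt{1+\norm x^2/R^2}$, $z=x/w$,
$y=U^\top z$, and $F(x)=wG(y)$. With $\kappa=G(y)-\ip y{\nabla G(y)}$ and
$\beta=\ip zv/R^2$,
\begin{align*}
 \nabla F(x)&=U\nabla G(y)+\kappa z/R^2,\\
 w\,v^\top\nabla^2F(x)v&=(U^\top v-\beta y)^\top\nabla^2G(y)(U^\top v-\beta y)
 +\kappa\bigl(\norm v^2/R^2-\beta^2\bigr).
\end{align*}
\item \emph{Adaptive projections} (proof of their Lemma~F.2). Let $u$ be uniform
on the unit sphere of $\R^k$, and make at most $q<k$ adaptive, measurably chosen
linear observations of $u$. They can be extended to $q$ orthonormal
observations, conditionally on which $u$ is uniform on a sphere of radius
$\sqrt{1-Z}$ in an affine space of dimension $k-q$. Here $Z\ge0$ is a function
of the observations, and $\E Z=q/k$.
\item \emph{Fixed dimension} \citep[Corollary~8 with $\beta=1$]{zhou}. There are
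absolute $c,T_0>0$ such that, for $d\ge7$ and $T\ge T_0$, a randomized algorithm
that succeeds with probability at least $1/2$ on each $f\in\cF^d_{L,\Delta}$
needs a cap of at least $cT$ value-and-gradient calls. We use this only for
$d<200$.
\end{enumerate}

\begin{lemma}[Scaling]\label{lem:scale}
Let $F\in C^2(\R^d)$ satisfy $-K\preceq\nabla^2F\preceq K\preceq\Lambda I$ and
$F(0)-\inf F\le D$. Let $b>0$ and $0<L'\le L$. If
$\Lambda D/b^2\le L'\Delta/\eps^2$ and $L'\tr K\le\Lambda LE$, then
\[
 f(x)=\frac{\Lambda\eps^2}{L'b^2}\,F\Bigl(\frac{L'b}{\Lambda\eps}\,x\Bigr)
\]
lies in $\cF$. An algorithm that finds a point with $\norm{\nabla f}\le\eps$
gives one that finds a point with $\norm{\nabla F}\le b$ at the same cost.
\end{lemma}
\begin{proof}
Gradients are multiplied by $\eps/b$, Hessians by $L'/\Lambda$, and the gap by
$\Lambda\eps^2/(L'b^2)$. Take $H=(L'/\Lambda)K$. Each call to $f$ is answered by
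one call to $F$ with the same matrix $V$.
\end{proof}

\subsection{From Theorem~\ref{thm:main} to Section~\ref{sec:results}}
For $d\ge200$, Theorem~\ref{thm:rand} follows from (c) and (Q1). Let
$7\le d<200$. Every $(LE/d)$-smooth function with gap at most $\Delta$ lies in
$\cF$. If $ET/d\ge T_0$, then (Q5) gives $\Nr\ge cET/200$. Otherwise
$d>ET/T_0$, and the lower bound in (Q1) suffices.

The upper bound of Theorem~\ref{thm:det} follows from (a) and $\Nd\le10dT$. If
$ET\le d^2$, then $ET\le d\min\{T,\sqrt{ET}\}$, and (b) gives the lower bound.
If $ET>d^2$, then $d\sqrt{ET}<ET$, and we use $\Nd\ge\Nr\ge cET$.
Corollary~\ref{cor:ratio} follows from the two theorems and the identity
$\min\{T,\sqrt{ET}\}/(ET)=1/\max\{E,\sqrt{ET}\}$. Theorem~\ref{thm:free} is
Theorem~\ref{thm:rand} with $E=d$, together with (Q1).

\section{The Upper Bound}\label{app:upper}

Replacing $f(x)$ by $(L/\eps^2)f(\eps x/L)$, we may assume that $L=\eps=1$,
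$\Delta=T$, and $\tr H\le E$. Set
\[
 \beta=\tfrac18\sqrt{E/T},\qquad B=E+d\beta,\qquad\kappa=\frac1{4B}.
\]
A \emph{round} is one pass through the loop of Algorithm~\ref{alg:scan}.

\begin{algorithm}[ht]
\caption{Ordered scan with a learned preconditioner. The value $f(x)$ is cached.}
\label{alg:scan}
\begin{algorithmic}[1]
\State $x\gets0$, \ $P\gets\beta^{-1}I$; query $f(0)$
\Loop
 \State take orthonormal eigenvectors $v_i$ of $P$ with eigenvalues
 $p_1\le\dots\le p_d$
 \For{$k=1,\dots,d$}
  \State $b_k\gets\sqrt{\kappa/p_k}$, \ $g_k\gets[f(x+b_kv_k)-f(x)]/b_k$, \
  $\gamma\gets\sum_{i\le k}p_ig_i^2$
  \State \textbf{if} $\gamma\ge\kappa k$ \textbf{then} leave the for loop
 \EndFor
 \State \textbf{if} no $k$ passed this test \textbf{then return} $x$
 \State $s\gets-\sum_{i\le k}p_ig_iv_i$
 \If{$f(x+s/8)\le f(x)-\gamma/32$} \Comment{accept}
  \State $x\gets x+s/8$
 \Else \Comment{reject}
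  \State $\widetilde P\gets P-ss^\top/(2\gamma)$
  \State $P\gets\widetilde P+\mu I$ for the least $\mu\ge0$ with
  $\tr(\widetilde P+\mu I)^{-1}\le B$
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Since $s^\top P^{-1}s=\gamma>0$, the matrix $P^{-1/2}\widetilde PP^{-1/2}$ has
eigenvalues $\frac12,1,\dots,1$. Hence $\widetilde P\succ0$ and
$\det\widetilde P=\frac12\det P$. Initially $\tr P^{-1}=d\beta\le B$. Every round
therefore starts with $P\succ0$, $\tr P^{-1}\le B$, and $f(x)\le f(0)$.

\begin{lemma}[Outcomes of a round]\label{lem:round}
If a round returns $x$, then $\norm{\nabla f(x)}\le3/4$. If it rejects $s$, then
$s^\top Hs>4\gamma$.
\end{lemma}
\begin{proof}
By smoothness, the error $e_i=g_i-\ip{\nabla f(x)}{v_i}$ satisfies
$|e_i|\le b_i/2$, that is, $p_ie_i^2\le\kappa/4$.

On a return, all partial sums of the numbers $p_ig_i^2-\kappa$ are negative.
The weights $1/p_i$ are positive and nonincreasing, so summation by parts gives
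$\sum_i(p_ig_i^2-\kappa)/p_i\le0$. Thus $\sum_ig_i^2\le\kappa\tr P^{-1}\le1/4$.
Also $\sum_ie_i^2\le(\kappa/4)\tr P^{-1}\le1/16$. The triangle inequality proves
the first claim.

If the scan stops at $k$, Cauchy--Schwarz and $\kappa k\le\gamma$ give
\[
 \ip{\nabla f(x)}s=-\gamma+\sum_{i\le k}p_ig_ie_i
 \le-\gamma+\sqrt{\gamma\kappa k/4}\le-\gamma/2.
\]
Suppose that $s^\top Hs\le4\gamma$. By (Q2),
\[
 \min\{f(x+s/8),f(0)\}\le f(x)-\frac\gamma{16}+\frac{4\gamma}{128}
 =f(x)-\frac\gamma{32}<f(0).
\]
The minimum is then $f(x+s/8)$, and the step is accepted.
\end{proof}

\begin{lemma}[Few rejections]\label{lem:reject}
At most $E/\beta=8\sqrt{ET}$ rounds reject.
\end{lemma}
\begin{proof}
Let $\bar H=H+\beta I$, so that $\tr\bar H\le B$, and put
\[
 \Phi(P)=\tr(\bar HP)-\log\det(\bar HP)-d.
\]
The eigenvalues of $\bar HP$ are positive and $\lambda-\log\lambda-1\ge0$, so
$\Phi\ge0$. Initially $\Phi=\tr H/\beta-\log\det(I+H/\beta)\le E/\beta$. At a
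rejection, Lemma~\ref{lem:round} gives
\[
 \Phi(\widetilde P)-\Phi(P)=-\frac{s^\top\bar Hs}{2\gamma}+\log2<-1.
\]
For $0\le t<\mu$, the minimality of $\mu$ gives
\[
 \frac d{dt}\Phi(\widetilde P+tI)=\tr\bar H-\tr(\widetilde P+tI)^{-1}<0.
\]
So each rejection lowers $\Phi$ by more than one. Other rounds leave it
unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A round that stops its scan at $k$ uses $k+1\le2k$ values. If it accepts, it
lowers $f$ by at least $\kappa k/32$. The accepting rounds therefore use at most
$64T/\kappa=256ET+32d\sqrt{ET}$ values. By Lemma~\ref{lem:reject}, the rejecting
rounds use at most $16d\sqrt{ET}$. Hence some round returns, and its output is
correct by Lemma~\ref{lem:round}. That round and the first query use
$d+1\le2d\sqrt{ET}$ values.
\end{proof}

\paragraph{Unknown trace.}
The first claim of Lemma~\ref{lem:round} does not use $\tr H\le E$. One may
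therefore run the algorithm with the guesses $1,2,4,\dots$ for $E$, stopping each
run at the cost bound for its guess. Any output is correct, the first guess that
is at least $E$ produces one, and the budgets sum to $O(ET+d\sqrt{ET})$.
Alternating calls with coordinate finite differences also gives $O(dT)$.

\section{The Chain and the Deterministic Lower Bound}\label{app:det}

\subsection{A smoothed maximum of partial sums}
Let $\mathcal K_m=\{p\in\R^m:1\ge p_1\ge\dots\ge p_m\ge0\}$. Let
$\xi_1,\dots,\xi_m$ be independent with density $\eta'$, so that
$\xi_i\in[0,1]$. Define
\[
 \Gamma_m(a)=\E\max_{p\in\mathcal K_m}
 \bigl\{\ip p{a+\xi}-\tfrac12\norm p^2\bigr\}.
\]

\begin{lemma}[The envelope]\label{lem:env}
The function $\Gamma_m$ is $C^\infty$, with $\nabla\Gamma_m\in[0,1]^m$,
$0\preceq\nabla^2\Gamma_m\preceq I$, and $0\le\Gamma_m(a)\le\sum_i(a_i+1)_+$.
Moreover:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
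\item If $a_1,\dots,a_j\ge1$, then $\partial_j\Gamma_m(a)=1$.
\item If $\sum_{s=j+1}^i(a_s+1)\le0$ for all $j<i\le m$, then
$\Gamma_m(a)=\Gamma_j(a_1,\dots,a_j)$ and
$\nabla\Gamma_m(a)=(\nabla\Gamma_j(a_1,\dots,a_j),0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $\xi$, the maximum is convex in $a$. Its gradient is the unique
maximizer, namely the projection of $a+\xi$ onto $\mathcal K_m$, which is
$1$-Lipschitz. Averaging over $\xi$ is convolution with a smooth compactly
supported kernel. Since $0\in\mathcal K_m\subseteq[0,1]^m$, the first sentence
follows.

In (i), raising $p_1,\dots,p_j$ to one preserves feasibility and does not lower
the objective. In (ii), with $p_{m+1}=0$,
\[
 \sum_{s>j}p_s(a_s+\xi_s)=\sum_{i>j}(p_i-p_{i+1})\sum_{s=j+1}^i(a_s+\xi_s)\le0,
\]
so setting $p_{j+1},\dots,p_m$ to zero does not lower it. In each case the unique
maximizer already has the stated form, and we average over $\xi$.
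\end{proof}

\subsection{The chain}
Define the gates
\[
 \varphi(t)=\eta\bigl((t+4)/8\bigr),\qquad
 \alpha(t)=-3+4\bigl[\eta(t-1)+\eta(t-2)+\eta(-t-2)\bigr].
\]
Then $\alpha\le5$ everywhere, $\alpha=-3$ on $[-2,1]$, and $\alpha\ge1$ outside
$(-3,2)$. Also $\alpha'\ge0$ outside $(-3,-2)$, and $\alpha'(-t)=-\alpha'(t)$ for
$2<t<3$. For $y\in\R^m$, put $y_0=3$ and
\[
 a_i^+=\alpha(y_{i-1})+\varphi(y_i),\qquad a_i^-=\alpha(-y_{i-1}),\qquad
 G_m(y)=\Gamma_m(a^-)-\Gamma_m(a^+).
\]
Let $b=\frac12\min_{[-3,3]}\varphi'>0$. Define the score $\theta(t)=-1$ for
$|t|\le1$ and $\theta(t)=7$ otherwise.

\begin{lemma}[Properties of the chain]\label{lem:chain}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $G_m$ is $C^\infty$, $|G_m|\le7m$, $|\partial_iG_m|\le C$, and
$\norm{\nabla^2G_m}_{\rm op}\le C$. If $|y_i|>4$, then $\partial_iG_m$ and the
$i$th row and column of $\nabla^2G_m$ vanish.
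\item If $j$ is the first index with $|y_j|<3$, then $\partial_jG_m(y)\le-2b$.
\item If $\sum_{s=j}^i\theta(y_s)\le0$ for all $j\le i\le m$, then
$G_m(y)=G_j(y_1,\dots,y_j)$ and $\nabla G_m(y)=(\nabla G_j(y_1,\dots,y_j),0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $a_s^\pm+1\le\theta(y_{s-1})\le7$. Lemma~\ref{lem:env} then gives
$|G_m|\le7m$ and, with the chain rule, part (iii). The Jacobians $J^\pm$ of
$y\mapsto a^\pm$ are bidiagonal with bounded entries. The Hessian of
$\Gamma_m(a^\pm)$ is $(J^\pm)^\top\nabla^2\Gamma_mJ^\pm$ plus a diagonal matrix
with bounded entries. Both gates are locally constant outside $[-4,4]$. This
proves (i).

For (ii), write $p^\pm=\nabla\Gamma_m(a^\pm)$ and $p^\pm_{m+1}=0$. Then
\[
 -\partial_jG_m=p_j^+\varphi'(y_j)
 +\bigl[p^+_{j+1}\alpha'(y_j)+p^-_{j+1}\alpha'(-y_j)\bigr].
\]
Since $a_i^\pm\ge1$ for $i\le j$, we have $p_j^+=1$. It remains to show that the
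bracket is nonnegative. This is clear if $j=m$ or $|y_j|\le2$. If $2<y_j<3$,
then $a^+_{j+1}\ge1$, so $p^+_{j+1}=1$ and the bracket is
$(1-p^-_{j+1})\alpha'(y_j)\ge0$. If $-3<y_j<-2$, then $a^-_{j+1}\ge1$, so
$p^-_{j+1}=1$ and the bracket is $(1-p^+_{j+1})\alpha'(-y_j)\ge0$.
\end{proof}

Put $R^2=2^{-10}d$, $w(x)=\sqrt{1+\norm x^2/R^2}$, and $z(x)=x/w(x)$, so that
$\norm{z(x)}<R$. For an orthonormal frame $U=(u_1,\dots,u_m)$ and $j\le m$,
define
\[
 F_j(x)=w(x)\bigl[G_j\bigl(\ip{u_1}{z(x)},\dots,\ip{u_j}{z(x)}\bigr)+7m\bigr],
 \qquad F_U=F_m.
\]

\begin{lemma}[Curvature, gap, and barrier]\label{lem:wrap}
There are absolute constants $\Lambda$ and $0<c_0\le2^{-11}$ such that, for
$1\le m\le c_0d$,
\[
 -K\preceq\nabla^2F_U\preceq K:=\frac\Lambda2\Bigl(UU^\top+\frac mdI\Bigr),
 \qquad F_U(0)-\inf F_U\le14m,
\]
and $\norm{\nabla F_U(x)}>b$ whenever $\ip{u_i}x=0$ for some $i$.
\end{lemma}
\begin{proof}
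The gap bound follows from $F_U\ge0$ and $F_U(0)\le14m$. Apply (Q3) with
$G=G_m+7m$. By Lemma~\ref{lem:chain}(i), only coordinates with $|y_i|\le4$
contribute to $\ip y{\nabla G}$ and to the quadratic form of $\nabla^2G$. Hence
$|\kappa|\le Cm$. Since $|\beta|\le\norm v/R$, we also get
\[
 |v^\top\nabla^2F_Uv|\le C\bigl(\norm{U^\top v}^2+m\norm v^2/R^2\bigr),
\]
which is the matrix bound. If some $y_i=0$, let $j$ be the first index with
$|y_j|<3$. By Lemma~\ref{lem:chain}(ii),
\[
 \ip{u_j}{\nabla F_U}=\partial_jG_m+\kappa y_j/R^2\le-2b+Cm/d,
\]
and this is below $-b$ when $c_0$ is small enough.
\end{proof}

\subsection{Direction selection and the stage argument}
Assume $1\le m\le c_0d$ and put $h=\lceil2^{-11}d\rceil$. Then $d\ge2^{11}$,
so $h\le2^{-10}d$.

\begin{lemma}[Selection with credit]\label{lem:select}
Suppose that at each step $j=1,\dots,m$ we are shown a subspace $Y_j$ of
dimension at most $h$ and a list $Z_j$ of at most $h$ points of $Y_j$ with norm
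at most $R$. Both may depend on $u_1,\dots,u_{j-1}$. At step $j$ we can choose a
unit vector $u_j$, orthogonal to $Y_j$ and to $u_1,\dots,u_{j-1}$, so that
\[
 \sigma_j(z):=\sum_{s=i}^j\theta(\ip{u_s}z)\le0
 \qquad(i\le j,\ z\in Z_i).
\]
\end{lemma}
\begin{proof}
Repeated points count as separate entries. We also maintain
$\Psi_j=\sum_{i\le j}\sum_{z\in Z_i}2^{\sigma_j(z)}\le2h$, starting from
$\Psi_0=0$. At step $j$, call an earlier point critical if $\sigma_{j-1}(z)>-7$.
There are at most $2^7\Psi_{j-1}\le2^8h$ critical points. Let $S$ be the
orthogonal complement of these points, of $Y_j$, and of $u_1,\dots,u_{j-1}$. Its
dimension is at least $d-257h-m\ge d/2$.

Every unit $u_j\in S$ keeps all scores nonpositive. Indeed, critical and new
points receive $-1$, while the others had score at most $-7$. For a uniform unit
$u\in S$ and $\norm z\le R$, Markov's inequality gives
$\Prob(|\ip uz|>1)\le2R^2/d=2^{-9}$. Therefore
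\[
 \E\,2^{\theta(\ip uz)}\le\tfrac12+2^7\cdot2^{-9}=\tfrac34.
\]
The new points contribute at most $h/2$ to $\Psi_j$. Some choice of $u_j$ thus
has $\Psi_j\le\frac34\Psi_{j-1}+h/2\le2h$.
\end{proof}

\begin{proposition}[Cost of $m$ stages]\label{prop:stage}
For every deterministic algorithm with the rank-priced oracle, there is a frame
$U$ such that, on $F_U$, the algorithm either spends at least $hm$ or outputs a
point with gradient norm greater than $b$.
\end{proposition}
\begin{proof}
At the start of stage $j$, the vectors $u_1,\dots,u_{j-1}$ are fixed. A call
$(x,V)$ is \emph{pending} if the cost of the stage, including this call, is below
$h$. For a pending call we promise that $u_j$ will be orthogonal to $x$ and to
the columns of $V$. Under this promise, (Q3) shows that
$(F_j(x),V^\top\nabla F_j(x))$ does not depend on $u_j$, and we return it.

The first call $(x,V)$ that is not pending closes the stage. Let $Z_j$ list the
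compressed points $z(\cdot)$ of all calls of the stage, including this one. Let
$Y_j$ be spanned by $Z_j$ and the columns of the pending matrices. The pending
calls cost at most $h-1$, so $|Z_j|\le h$ and $\dim Y_j\le h$. Choose $u_j$ by
Lemma~\ref{lem:select}, which keeps the promises, and answer the closing call
from $F_j$.

If the algorithm outputs $\widehat x$ during stage $j\le m$, treat $\widehat x$
as the point of a closing call, and complete the frame by
Lemma~\ref{lem:select} with empty lists. Otherwise its calls close all $m$
stages, at a total cost of at least $hm$.

For the completed frame, every point of stage $j$ satisfies the hypothesis of
Lemma~\ref{lem:chain}(iii). By (Q3), $F_U$ and $F_j$ have the same value and
gradient there. The simulated run is therefore the run on $F_U$. If it ended
with an output in stage $j$, then $\ip{u_j}{\widehat x}=0$, and
Lemma~\ref{lem:wrap} applies.
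\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $A=\max\{1,14\Lambda/b^2\}$, $c_1=\min\{c_0,1/A\}$,
$M=\min\{T,\sqrt{ET},d\}$, and $m=\lfloor c_1M\rfloor$. If $m=0$, then (Q1) gives
$\Nd\ge d>c_1dM$. Otherwise let $L'=AmL/T\le L$. The matrix of
Lemma~\ref{lem:wrap} satisfies $K\preceq\Lambda I$ and $\tr K=\Lambda m$. The two
conditions of Lemma~\ref{lem:scale} hold because
\[
 14m\Lambda/b^2\le Am=L'\Delta/\eps^2,\qquad L'm=Am^2L/T\le LE.
\]
Proposition~\ref{prop:stage} now gives $\Nd\ge hm\ge2^{-12}c_1dM$.
\end{proof}

\section{The Channel and the Randomized Lower Bound}\label{app:rand}

Let $d\ge200$ and write $x=(t,z)\in\R\times\R^{d-1}$. Dots denote derivatives in
$t$. No constant below depends on $d$, on the level $\ell$, or on the random
vectors.

\subsection{Scales and the random curve}
Let $n_0=100$, $n_{\ell+1}=\lceil1.1\,n_\ell\rceil$, and
\[
 R_\ell=2^{n_\ell},\qquad\tau_\ell=R_{\ell+2},\qquad P_\ell=R_{\ell+4},\qquad
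 \bar R_\ell=R_{\max\{\ell-1,0\}}.
\]
The first three are the radius, transition time, and period of level $\ell$.
Since $n_\ell\ge100+10\ell$, $n_{\ell+1}\le1.11\,n_\ell$, and $1.11^6<1.9$,
\begin{equation}\label{eq:scales}
 R_\ell/R_{\ell+1}\le R_\ell^{-0.1}\le2^{-10-\ell},\qquad
 P_{\ell+1}\le\bar R_\ell^{1.9},\qquad\sum_{\ell\ge0}\bar R_\ell^{-0.1}\le1.
\end{equation}
For $\ell\ge1$, the period $P_{\ell-1}$ divides $P_\ell$, and
$3\tau_{\ell-1}<\tau_\ell<P_{\ell-1}/3$. At level $\ell$ we write $t=iP_\ell+s$
with $i\in\mathbb Z$ and $0\le s<P_\ell$. We call $i$ the \emph{block} and $s$
the \emph{offset}.

For $\ell\ge0$ and $i\ge1$, let $u_{\ell,i}$ be independent uniform unit vectors
in $\R^{d-1}$. Put $u_{\ell,i}=0$ for $i\le0$. Define
\[
 w_\ell(t)=\frac{R_{\ell+1}}8\Bigl[\bigl(1-\eta(s/\tau_\ell-1)\bigr)u_{\ell,i-1}
 +\eta(s/\tau_\ell-1)\,u_{\ell,i}\Bigr],\qquad
 c_\ell(t)=\sum_{k\ge\ell}w_k(t).
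\]
Thus $w_\ell$ moves only at offsets in $[\tau_\ell,2\tau_\ell]$. It vanishes for
$t\le P_\ell$, so the sums are locally finite and smooth. We have
$\norm{w_\ell}\le R_{\ell+1}/8$, $\norm{\dot w_\ell}\le R_{\ell+1}/(2\tau_\ell)$,
and $\norm{\ddot w_\ell}\le C/\tau_\ell$. By \eqref{eq:scales},
\begin{equation}\label{eq:curve}
 \norm{c_\ell-c_0}\le R_\ell/7,\qquad\norm{\dot c_\ell}\le2^{-11},\qquad
 \norm{\ddot c_\ell}\le C/R_\ell.
\end{equation}

\subsection{Nested walls}
For a moving center $c(t)$ and radius $r(t)$, define the bump
\[
 Q[c,r](t,z)=1-\eta\bigl(\norm{z-c(t)}/r(t)-1\bigr).
\]
Let $Q_\ell=Q[c_\ell,R_\ell]$. At time $t$, it is positive exactly on the ball
$B_\ell(t)=\{z:\norm{z-c_\ell(t)}<2R_\ell\}$. Put $M_0=Q_0$. For $\ell\ge1$, with
$s$ the offset at level $\ell$ and $\lambda=\eta(s/\tau_\ell-2)$, put
\begin{align*}
 Q_\ell^*&=Q\bigl[(1-\lambda)c_{\ell-1}+\lambda c_\ell,\
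 (1-\lambda)R_{\ell-1}+\lambda R_\ell\bigr],\\
 M_\ell&=\bigl(1-\eta(s/\tau_\ell)\bigr)Q_\ell+\eta(s/\tau_\ell)\,Q_\ell^*.
\end{align*}
Each block has four phases. On $[0,\tau_\ell]$, the function $M_\ell$ fades from
$Q_\ell$ to $Q_{\ell-1}$. On $[\tau_\ell,2\tau_\ell]$, while $w_\ell$ moves, it
equals $Q_{\ell-1}$. On $[2\tau_\ell,3\tau_\ell]$ it expands, and afterwards it
equals $Q_\ell$. All derivatives of $\eta$ vanish at zero, so $M_\ell$ is
$C^\infty$ across block boundaries.

At a point $(t,z)$, let $\nu$ be the unit vector along $z-c_0(t)$, or any unit
vector if $z=c_0(t)$. Write $\partial_\nu=\ip\nu{\nabla_z}$.

\begin{lemma}[Walls]\label{lem:walls}
For every $\ell\ge0$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $Q_{\ell+1}=1$ on $B_\ell(t)$, and $M_0,\dots,M_\ell$ vanish outside
$B_\ell(t)$.
\item $\norm{\nabla M_\ell}\le C/\bar R_\ell$ and
$\norm{\nabla^2M_\ell}_{\rm op}\le C/\bar R_\ell^2$.
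\item $\partial_\nu M_\ell\le0$ and $(\partial_t+\partial_\nu)M_\ell\le0$.
\item $(\partial_t-\partial_\nu)M_0\ge0$, and
$(\partial_t-\partial_\nu)M_\ell\ge-2(Q_\ell-Q_{\ell-1})/\tau_\ell$ if
$\ell\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim of (i) follows from $2R_\ell+R_{\ell+1}/8\le R_{\ell+1}$. In
particular, the balls are nested. The bump $Q_\ell^*$ is positive on
$(1-\lambda)B_{\ell-1}+\lambda B_\ell\subseteq B_\ell$, which gives the second
claim.

Let $Q=Q[c,r]$ be $Q_\ell$ or $Q_\ell^*$. From \eqref{eq:curve},
$|\dot\lambda|\le2/\tau_\ell$, and $|\ddot\lambda|\le C/\tau_\ell^2$, we get
\[
 r\ge\bar R_\ell,\qquad\norm{c-c_0}\le r/7,\qquad
 \norm{\dot c},|\dot r|\le1/10,\qquad\norm{\ddot c},|\ddot r|\le C/\bar R_\ell.
\]
The map $v\mapsto\eta(\norm v-1)$ has gradient and Hessian bounded independently
of $d$, and both vanish for $\norm v\ge2$. Where $v=(z-c)/r$ has norm at most
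two, its first and second derivatives in $(t,z)$ are bounded by $C/\bar R_\ell$
and $C/\bar R_\ell^2$. The weight $\eta(s/\tau_\ell)$ obeys the same bounds. The
chain and product rules give (ii).

The gradient of $Q$ vanishes unless $\rho=\norm{z-c}$ lies in $(r,2r)$. There,
with $e=(z-c)/\rho$ and $g=\eta'(\rho/r-1)/r$,
\[
 \nabla_zQ=-ge,\qquad
 |\partial_tQ|=g\,\bigl|\ip e{\dot c}+\rho\dot r/r\bigr|\le\tfrac3{10}g,\qquad
 \ip e\nu\ge\frac{\rho-r/7}{\rho+r/7}\ge\frac34.
\]
Hence $|\partial_tQ|\le-\partial_\nu Q$ everywhere. For $\ell\ge1$,
differentiating the weights of $M_\ell$ adds
$\tau_\ell^{-1}\eta'(s/\tau_\ell)(Q_{\ell-1}-Q_\ell)$ to $\partial_tM_\ell$. By
(i), this term lies between $-2(Q_\ell-Q_{\ell-1})/\tau_\ell$ and zero. This
proves (iii) and (iv).
\end{proof}

\subsection{The hard function}
The heights of the walls come from the deterministic clocks
\[
 S_0(t)=1+\int_{-\infty}^t\eta(r+1)\,dr,\qquad
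 S_\ell(t)=P_\ell\max\Bigl\{0,\Bigl\lfloor\frac{t-\frac32\tau_\ell}{P_\ell}
 \Bigr\rfloor\Bigr\}\quad(\ell\ge1).
\]
For $t\ge0$ we have $\dot S_0=1$ and $t+1\le S_0\le t+2$. Put
$m_\ell=S_\ell-S_{\ell+1}$. Then
\begin{equation}\label{eq:heights}
 m_0\ge1,\qquad0\le m_\ell\le2P_{\ell+1}.
\end{equation}
Indeed, $S_{\ell+1}$ is either zero or a multiple of $P_\ell$ that is at most
$t-\frac32\tau_\ell$, which gives the lower bounds. For $t\ge0$, the upper bound
follows from $S_\ell\le t+2$ and $S_{\ell+1}\ge t-\frac32\tau_{\ell+1}-P_{\ell+1}$.
For $t<0$, we have $m_0\le2$ and the other heights vanish. Define the locally
finite sum
\begin{equation}\label{eq:W}
 W=\sum_{\ell\ge0}m_\ell(1-M_\ell)=S_0-\sum_{\ell\ge0}m_\ell M_\ell
 =S_0(1-M_0)+\sum_{\ell\ge1}S_\ell(M_{\ell-1}-M_\ell).
\end{equation}
Fix an integer $J\ge1$. Put $n=(J+1)P_0$ and
$h(t)=t-\int_{-\infty}^t\eta(r-n)\,dr$. Then $h(t)=t$ for $t\le n$, while
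$0\le\dot h\le1$ and $h\le n+1$ everywhere. The hard function is
\[
 F(t,z)=-h(t)+2W(t,z)+2b\sqrt{1+\norm z^2}.
\]

\begin{lemma}[Smoothness, gap, and barrier]\label{lem:hard}
There are absolute constants $b,\Lambda>0$ such that every realization of $F$ is
$C^\infty$, with $\norm{\nabla^2F}_{\rm op}\le\Lambda$ and
$F(0)-\inf F\le3JP_0$. Moreover, $\norm{\nabla F(t,z)}\le b$ implies that $t>n$
and $z\in B_0(t)$.
\end{lemma}
\begin{proof}
\emph{Smoothness.} For $\ell\ge1$, the clock $S_\ell$ jumps only at offset
$\frac32\tau_\ell$. When the offset at level $\ell$ lies in
$(\tau_\ell,2\tau_\ell)$, the offset at level $\ell-1$ is the same number, and it
exceeds $3\tau_{\ell-1}$. Hence $M_\ell=Q_{\ell-1}=M_{\ell-1}$ near each jump.
The last expression in \eqref{eq:W} now shows that $W$ is $C^\infty$.

The jump times form a discrete set, so by continuity it suffices to bound
derivatives at other times. There $m_\ell$ is locally constant for $\ell\ge1$,
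and $m_0,\dot m_0,\ddot m_0$ are bounded. By Lemma~\ref{lem:walls}(ii),
\eqref{eq:heights}, and \eqref{eq:scales},
\[
 \norm{\nabla^2W}_{\rm op}\le C+C\sum_{\ell\ge1}P_{\ell+1}/\bar R_\ell^2\le C.
\]
The other two terms of $F$ have bounded Hessians.

\emph{Gap.} We have $W\ge0$ and $W(0,0)=0$, so the gap is at most
$n+1\le3JP_0$.

\emph{Barrier for $t\ge0$.} Let $F^0=-h+2W$. Away from jump times,
\[
 \partial_tW=1-Q_0-\sum_\ell m_\ell\,\partial_tM_\ell,\qquad
 \partial_\nu W=-\sum_\ell m_\ell\,\partial_\nu M_\ell.
\]
Put $\delta=1/(4P_2)$, and consider three cases.
\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item If $Q_0\le1/4$, Lemma~\ref{lem:walls}(iii) gives
$(\partial_t+\partial_\nu)F^0\ge-1+2(1-Q_0)\ge1/2$.
\item If $1/4\le Q_0\le1-\delta$, the same part and $m_0\ge1$ give
\[
 \partial_\nu F^0\ge-2\partial_\nu Q_0
 \ge\frac2{R_0}\min\{\eta'(r):\delta\le\eta(r)\le3/4\}>0.
\]
\item If $Q_0\ge1-\delta$, then $Q_\ell=1$ for all $\ell\ge1$. By
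Lemma~\ref{lem:walls}(iv),
\[
 (\partial_t-\partial_\nu)W\le(1-Q_0)(1+2m_1/\tau_1)\le\delta P_2=1/4.
\]
If also $t\le n$, then $(\partial_t-\partial_\nu)F^0\le-1/2$.
\end{itemize}
So there is an absolute $b\in(0,1/12]$ such that $\norm{\nabla F^0}\ge4b$
whenever $t\le n$ or $Q_0<1/4$. The last term of $F$ has gradient norm at most
$2b$, so $\norm{\nabla F}\ge2b$ at these points.

\emph{Barrier for $t<0$.} Here $c_0=0$ and $W=S_0(1-Q_0)$. If $\norm z\ge1$, then
$\partial_\nu F\ge\sqrt2\,b$. If $\norm z<1$, then $\partial_tF=-1$.
\end{proof}

\subsection{What one call reveals}
Let $t_j=jP_0$. Call a stage $j\in\{1,\dots,J\}$ \emph{good} if
\begin{equation}\label{eq:good}
 t_j\notin[a-P_{\ell-1},\,a+P_{\ell-1})
 \quad\text{for every $\ell\ge1$ and every positive multiple $a$ of $P_\ell$.}
\end{equation}
Only multiples $a\le2JP_0$ can violate \eqref{eq:good}, and each excludes at most
$2P_{\ell-1}/P_0$ stages. The number excluded is thus at most
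$4J\sum_{\ell\ge1}P_{\ell-1}/P_\ell<J/2$. At least $J/2$ stages are good.

Fix a good $j$. Call $u_{\ell,i}$ \emph{old} if $iP_\ell<t_j$, and \emph{fresh}
otherwise. In particular, $u_{0,j}$ is fresh. A call at $(t,z)$ is \emph{early}
if $t<t_j$, \emph{current} if $t_j\le t<t_j+P_0$, and \emph{late} otherwise. For
a late call, let $\ell(j,t)\ge0$ be the largest $\ell$ for which $(t_j,t]$
contains a multiple of $P_\ell$.

\begin{lemma}[Locality]\label{lem:local}
Given the old vectors:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The reply to an early call is determined.
\item The reply to a current call of cost $q$ is determined by at most $q$ linear
observations of $u_{0,j}$.
\item For a late call with $\ell=\ell(j,t)$, there is a level
$k\ge\max\{\ell-1,0\}$, depending only on $j$ and $t$, and a \emph{default reply},
determined by the call and the old vectors, that is correct whenever
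$z\notin B_k(t)$. Moreover, some fresh vector, whose index depends only on $j$
and $t$, occurs in $c_k(t)$ with coefficient at least $R_{k+1}/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate from the definitions. For the rest we use the following
observation.

$(*)$ \emph{If $\ell\ge1$, $t\ge t_j$, and $(t_j,t]$ contains no multiple of
$P_\ell$, then near time $t$ the quantities $S_\ell$, $c_\ell$, and
$m_\ell M_\ell$ are constant in time and determined by old vectors.}

Indeed, $t$ and $t_j$ share their block at every level $k\ge\ell$. If this is
block zero, then $S_k$, $m_k$, and $w_k$ vanish. Otherwise \eqref{eq:good} shows
that the offset is at least $P_{k-1}>3\tau_k$. In that case $S_k$ is locally
constant, $w_k$ is a fixed multiple of an old vector, and $M_k=Q_k$.

(ii) By $(*)$, only the term $m_0Q_0$ of $W$ involves a fresh vector near time
$t$. With $u=u_{0,j}$, we can write $c_0=\bar c+\gamma u$ there, where
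$\bar c(t)$ is determined by old vectors and $\gamma(t)$ is deterministic. The
bump $Q_0$ is a fixed smooth function of
\[
 \norm{z-c_0}^2=\norm{z-\bar c}^2-2\gamma\ip u{z-\bar c}+\gamma^2.
\]
The value of $F$ therefore needs only $\ip u{z-\bar c(t)}$. Its derivative along
$(v_t,v_z)$ needs in addition only $\ip u{v_z-v_t\dot{\bar c}(t)}$. Apply this to
a basis of the column space of $V$.

(iii) Let $a$ be the first multiple of $P_\ell$ after $t_j$. Near time $t$, we
shall write $W=W_{\rm old}-D$, where $W_{\rm old}$ is smooth and determined by
old vectors, and $D\ge0$ vanishes outside $B_k$. Then $D$ is smooth, and its
gradient vanishes wherever $D$ does. So the reply computed with $W_{\rm old}$ in
place of $W$ is a valid default. By $(*)$, all levels above $\ell$ may be placed
in $W_{\rm old}$.

\emph{Case 1: $\ell=0$ or $t\ge a+2\tau_\ell$.} Take $k=\ell$ and
$D=\sum_{i\le\ell}m_iM_i$. If $\ell=0$, the block of $t$ is at least $j+1$, so
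both vectors in $w_0(t)$ are fresh. If $\ell\ge1$, the move that follows time $a$
has ended, so every vector with positive weight in $w_\ell(t)$ is fresh.

\emph{Case 2: $\ell\ge1$ and $a\le t<a+2\tau_\ell$.} For times
$t'\in(a-\tau_\ell,a+2\tau_\ell)$ we have
$M_\ell=(1-\zeta)Q_\ell+\zeta Q_{\ell-1}$ with $\zeta=\eta((t'-a)/\tau_\ell)$.
The term $(1-\zeta)m_\ell Q_\ell$ vanishes for $t'\ge a+\tau_\ell$. Up to that
time, $w_\ell$ has not left its old value, and $S_\ell$ jumps only later. This
term is therefore smooth and determined by old vectors. Take $k=\ell-1$ and
\[
 D=\zeta m_\ell Q_{\ell-1}+\sum_{i<\ell}m_iM_i.
\]
The two vectors in $w_{\ell-1}(t)$ belong to the blocks starting at
$a-P_{\ell-1}$ and at $a$. Both are fresh, since $t_j<a-P_{\ell-1}$ by
\eqref{eq:good}.

In both cases $D$ vanishes outside $B_k$ by Lemma~\ref{lem:walls}(i), and one
fresh vector has weight at least $1/2$ in the convex combination defining
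$w_k(t)$.
\end{proof}

We call a late call a \emph{hit} if $z\in B_k(t)$ for the level $k$ of
Lemma~\ref{lem:local}(iii). Put $\pi_\ell=\bar R_\ell^{-d/50}$.

\begin{lemma}[Hits are rare]\label{lem:hit}
Fix the old vectors. Suppose that the fresh vectors are independent, each uniform
on a sphere of radius at least $1/2$ in an affine space of dimension at least
$d/2+1$. Then a fixed late call is a hit with probability at most
$\pi_{\ell(j,t)}$.
\end{lemma}
\begin{proof}
A ball of radius $\rho<1$ meets the unit sphere of $\R^p$, $p\ge2$, within a cap
of angular radius $\arcsin\rho$. This cap has measure at most $\rho^{p-1}$,
because the substitution $r=\rho r'$ gives
\[
 \int_0^\rho\frac{r^{p-2}\,dr}{\sqrt{1-r^2}}
 \le\rho^{p-1}\int_0^1\frac{r^{p-2}\,dr}{\sqrt{1-r^2}}.
\]
Condition on all vectors except the one named in Lemma~\ref{lem:local}(iii). A
hit confines that vector to a ball of radius
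$32R_k/R_{k+1}\le32\bar R_\ell^{-0.1}$. Relative to its sphere, this radius is at
most $64\bar R_\ell^{-0.1}\le\bar R_\ell^{-1/25}$, since $\bar R_\ell\ge2^{100}$.
Now use $p-1\ge d/2$.
\end{proof}

\subsection{Charging calls to stages}

\begin{proposition}[Cost of $J$ stages]\label{prop:charge}
Suppose that a randomized algorithm with the rank-priced oracle outputs a point
with $\norm{\nabla F}\le b$ with probability at least $2/3$ over its seed and
$F$. Then its expected cost is at least $dJ/300$.
\end{proposition}
\begin{proof}
Append one value call at the output, and let $N$ be the resulting total cost. A
call of cost $q$ at time $t$ \emph{charges} a good stage $j$ the amount
\[
 0\ \text{ if it is early},\qquad q/d\ \text{ if it is current},\qquad
 \pi_{\ell(j,t)}\ \text{ if it is late}.
\]
Let $C_j$ be the total charge to stage $j$ during the run.

\emph{The total charge is small.} A call is current for at most one stage. If
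$\ell(j,t)=\ell$, then $t_j$ and $t$ share a block of level $\ell+1$, which
leaves at most $P_{\ell+1}\le\bar R_\ell^{1.9}$ values of $j$. Since $d\ge200$,
we have $d/50\ge2+d/100$. By \eqref{eq:scales}, the late charges of one call sum
to at most
\[
 \sum_{\ell\ge0}\bar R_\ell^{1.9-d/50}
 \le2^{-d}\sum_{\ell\ge0}\bar R_\ell^{-0.1}\le\frac1d.
\]
On every run, therefore,
\begin{equation}\label{eq:total}
 \sum_{j\text{ good}}C_j\le2N/d.
\end{equation}

\emph{Each good stage receives a constant charge.} Fix a good $j$, the seed, and
the old vectors. Simulate the algorithm, answering early and current calls
correctly and late calls by their defaults. Stop just before any call that would
raise the charge to $j$ above $1/10$. By Lemma~\ref{lem:local}, the whole
simulation, finite or not, is determined by at most $\lfloor d/10\rfloor$
adaptive linear observations of $u_{0,j}$. It uses no other fresh vector.

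Extend the observations as in (Q4). Markov's inequality gives
\[
 \Prob(Z>3/4)\le\frac43\cdot\frac{d/10}{d-1}<0.14.
\]
Condition on observations with $Z\le3/4$. All simulated calls are now fixed. The
fresh vectors satisfy the hypothesis of Lemma~\ref{lem:hit}, because
$d-1-\lfloor d/10\rfloor\ge d/2+1$. The late charges in the simulation sum to at
most $1/10$, so a union bound shows that some simulated call is a hit with
conditional probability at most $1/10$. Overall, the simulation contains a hit
with probability less than $0.24$.

Suppose that it contains no hit. Then all its replies are correct, so by
induction it agrees with the real run until it stops. If the real run terminates
with $C_j\le1/10$, the simulation is not stopped early and includes the appended
call. If that run were successful, Lemma~\ref{lem:hard} would give
$t>n\ge t_j+P_0$ and $z\in B_0(t)$ for this call. Since the balls are nested, the
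call would be a hit. We conclude that
\[
 \Prob(\text{success and }C_j\le1/10)<0.24.
\]
Hence $\Prob(C_j>1/10)>1/3$ and $\E C_j\ge1/30$.

Summing over the good stages and using \eqref{eq:total}, we get
$\E N\ge dJ/120$. The original expected cost is at least $dJ/120-1$, which is at
least $dJ/300$ because $dJ\ge200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $c_2=\min\{1,b^2/(3P_0\Lambda)\}$ and $J=\lfloor c_2ET/d\rfloor$. If $J=0$,
then $d>c_2ET$, and (Q1) gives expected cost at least $c_2ET/144$. Otherwise
apply Lemma~\ref{lem:scale} to $F$ with $K=\Lambda I$, $D=3JP_0$, and $L'=LE/d$.
Its conditions hold because
\[
 \Lambda D/b^2\le ET/d=L'\Delta/\eps^2,\qquad L'\tr K=\Lambda LE.
\]
Every scaled realization lies in $\cF$, so an algorithm for $\cF$ satisfies the
hypothesis of Proposition~\ref{prop:charge}. Its expected cost, averaged over
realizations, is at least $dJ/300\ge c_2ET/600$. The worst case is at least this
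average.
\end{proof}

\end{document}
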